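\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algo}{Algorithm}
\newcommand{\arc}{\mathcal{A}(\mathbf{r},\mathbf{c})}
\newcommand{\arcp}{\mathcal{A}'(\mathbf{r},\mathbf{c})}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{A Short Correctness Proof for Weighted Sampling\\ of Fixed Margin Binary Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random binary matrices with prescribed row and column sums serve as null models in many fields.
Fout, Fosdick \& Hitt gave weighted checkerboard swap and curveball algorithms for drawing them from a non-uniform distribution, and proved both correct whenever the structural zeros are monotonic.
The hard step is irreducibility, which they establish through two rounds of case analysis.
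We replace that analysis by a single sum over two columns.
The remaining properties of both algorithms follow from one symmetric formula.
The proof recovers all three of their theorems and their bound on the number of swaps between two states, and it assumes no earlier connectivity result.
\end{abstract}

\section{Introduction}

In 1957, Ryser~\cite{ryser} showed that any two binary matrices with the same margins are joined by a sequence of $2\times2$ checkerboard swaps.
Connor \& Simberloff~\cite{connor} later used such swaps to randomize tables of bird species on islands, while forbidding certain species from certain islands.
Forbidden cells, or \emph{structural zeros}, can make Ryser's conclusion fail~\cite{rao}.
Fout, Fosdick \& Hitt~\cite{ffh} proved that two weighted swapping algorithms nevertheless sample correctly when the forbidden cells form a staircase.
Such a result requires three properties of the Markov chain:
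\begin{itemize}
\item It can travel between any two permitted matrices (irreducibility).
\item It has period one (aperiodicity).
\item It is reversible with respect to the target distribution (detailed balance).
\end{itemize}
Nearly all of the difficulty lies in the first property, and this paper gives a much shorter argument for it.

\subsection{Review of Connectivity Proofs}

Existing proofs either work with a global structure, such as a canonical matrix or a cycle decomposition, or look directly for one swap that brings two matrices closer.

\subsubsection{Global Methods}

Brualdi \& Dahl~\cite{bd} construct a canonical matrix and extend Ryser's theorem for matrices confined to a monotone pattern of cells, so connectivity results of this kind predate~\cite{ffh}.
(We cite that chapter for its results, and have not compared its proofs with ours.)

Hara \& Takemura~\cite[Theorem 3.1]{ht} state that, for any pattern of structural zeros, the space is connected by moves along chordless cycles of permitted cells.
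For the proof they refer to an argument of Aoki \& Takemura~\cite{at} on contingency tables.
A staircase has no chordless cycle longer than four, so this general theorem also yields the connectivity needed here.
Berger~\cite{berger} treats other patterns of fixed cells by decomposing the difference of two matrices into alternating cycles and splitting these inductively.

\subsubsection{Direct Methods}

Hara \& Takemura~\cite[Theorem 2.1]{ht} also observe that a suitable pattern of three disagreements in four cells, which they call a \emph{strong crossing}, allows a distance-reducing swap in one of the two matrices.
To deduce Ryser's theorem, they find this pattern by means of the cycle decomposition.
Dyer, Jerrum \& M\"uller~\cite[Lemma 2]{djm} give a brief argument that repairs the first row in which two matrices differ.
It allows more general patterns than staircases, but applies to permutation matrices only.

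For general margins, Fout, Fosdick \& Hitt~\cite[Appendix C]{ffh} begin at an extreme cell of the \emph{least} restricted row containing a disagreement.
They complete it to a rectangle and distinguish four cases.
One case offers no swap, so they cut two rows off at the edge of the staircase, compare partial sums, obtain a third column, and distinguish four further cases.

\subsection{A Two-Column Argument}

We keep the distance-reducing strategy of~\cite{ffh,ht}, but choose the rectangle so that it cannot fail.
We begin in the \emph{most} restricted row containing a disagreement, and take two columns where the matrices disagree in opposite directions.
These columns are then permitted in every row that could matter.
We find the second row by summing the \emph{difference} of the two columns, and any row found this way completes a checkerboard.
No third column, partial sums, cycles or canonical matrix are needed.

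The choice of row is analogous to that in~\cite{djm}, comparing two columns by counting goes back to Ryser~\cite{ryser}, and the rectangle obtained is a strong crossing in the sense of~\cite{ht}.
Our contribution is the way these are combined.
For detailed balance we use the classical argument for Barker's acceptance rule~\cite{barker}, together with the symmetry of curveball trades noted by Carstens~\cite{carstens} and, with fixed cells, by Berger~\cite{berger}.

Section~\ref{sec:main} sets out the model, algorithms and theorems, and Section~\ref{sec:example} illustrates the choice of swap.
The complete proofs occupy two short appendices.

\section{Weighted Sampling of Binary Matrices}\label{sec:main}

\subsection{Probability Model}

Write $\arc$ for the $m\times n$ binary matrices with row sums $\mathbf r=(r_i)$ and column sums $\mathbf c=(c_j)$.
Given weights $w_{ij}\ge0$, the target distribution~\cite{hm,ffh} is
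\begin{equation}\label{eq:model}
\P(A)=\frac1\kappa\prod_{ij:\,a_{ij}=1}w_{ij},\qquad A\in\arc,
\end{equation}
with $\kappa$ the normalizing constant.
A cell of weight $0$ is a \emph{structural zero}.
The state space $\arcp$ consists of the matrices with $\P(A)>0$, that is, those with no 1 on a structural zero.
The observed matrix, from which the chains start, belongs to $\arcp$.
We assume that at least two rows are non-zero, since otherwise the margins determine the matrix.

From a state $A$, each algorithm proposes a matrix $B$ and moves to it with probability
\begin{equation}\label{eq:accept}
\alpha(A,B)
=\frac{\prod_{b_{ij}>a_{ij}}w_{ij}}{\prod_{a_{ij}>b_{ij}}w_{ij}+\prod_{b_{ij}>a_{ij}}w_{ij}}
=\frac{\P(B)}{\P(A)+\P(B)},
\end{equation}
remaining at $A$ otherwise.
The first expression is the one computed in~\cite{ffh}.
It equals the second because the weights of the shared 1's are positive and cancel.
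In particular, neither chain leaves $\arcp$.

We say that an algorithm \emph{samples from} $\P$ if its chain on $\arcp$ is irreducible, aperiodic, and in detailed balance with $\P$.
By the convergence theorem for finite Markov chains~\cite{lp}, such a chain has $\P$ as its unique stationary distribution and converges to it from every state.
The theorems below are numbered as in~\cite{ffh}.

\subsection{Weighted Checkerboard Swap Algorithm}

A \emph{checkerboard} is a submatrix, on any two rows and any two columns, equal to
\[
\begin{pmatrix}1&0\\0&1\end{pmatrix}
\quad\text{or}\quad
\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
A \emph{swap} flips its four entries.
This preserves the margins, and a second flip undoes it.

\begin{algo}[one step from $A$]\label{alg:swap}\leavevmode
\begin{enumerate}
\item Choose a pair of 1's of $A$ uniformly at random.
\item If they are the 1's of a checkerboard, let $B$ be the result of swapping it. Otherwise let $B=A$.
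\item Move to $B$ with probability $\alpha(A,B)$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:positive}
If every weight is positive, Algorithm~\ref{alg:swap} samples from $\P$.
\end{theorem}

This is a special case of Theorem~\ref{thm:swap}, and needs no separate proof.

\subsection{Structural Zeros}

Some condition on the zeros is necessary.
With unit margins and a forbidden diagonal, there are two permitted $3\times3$ matrices, and no swap joins them~\cite{rao}.

\begin{definition}
The structural zeros are \emph{monotonic} if the rows and columns can be ordered so that all cells above a structural zero in its column, and all cells to its left in its row, are structural zeros.
\end{definition}

With the rows in this order, positive weights persist down each column:
\begin{equation}\label{eq:mono}
w_{ij}>0\ \text{ and }\ i'>i\quad\Longrightarrow\quad w_{i'j}>0.
\end{equation}

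\begin{theorem}\label{thm:swap}
If the structural zeros are monotonic, Algorithm~\ref{alg:swap} samples from $\P$.
Moreover, any two distinct states $A,B$ are joined within $\arcp$ by at most $d_H(A,B)/2-1$ swaps, where $d_H$ counts the cells in which they differ.
\end{theorem}

\subsection{Weighted Curveball Algorithm}

A curveball \emph{trade}~\cite{strona} redistributes several 1's between two rows at once.
We allow the pair of rows to be drawn from any fixed distribution that gives positive probability to every pair of non-zero rows.
This includes drawing rows uniformly.
It also includes drawing them through uniformly chosen 1's, since the row sums never change.

\begin{algo}[one step from $A$]\label{alg:curve}\leavevmode
\begin{enumerate}
\item Draw two distinct rows $i,i'$.
\item Let $C=\{j: a_{ij}+a_{i'j}=1,\ w_{ij}w_{i'j}>0\}$ and $t=\sum_{j\in C}a_{ij}$.
\item Choose $t$ columns of $C$ uniformly at random. Form $B$ from $A$ by setting $(b_{ij},b_{i'j})=(1,0)$ in those columns and $(b_{ij},b_{i'j})=(0,1)$ in the rest of $C$.
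\item Move to $B$ with probability $\alpha(A,B)$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:curve}
If the structural zeros are monotonic, Algorithm~\ref{alg:curve} samples from $\P$.
\end{theorem}

Appendix~\ref{app:chains} proves Theorems~\ref{thm:swap} and~\ref{thm:curve} together, using the swap sequences constructed and counted in Appendix~\ref{app:irred}.

\section{Example: Choosing a Swap}\label{sec:example}

The following matrices share their margins and are at distance $10$. Stars mark structural zeros.
\[
A=\begin{pmatrix}*&*&1&0\\ *&0&1&1\\ 1&1&0&0\\ 0&0&0&1\end{pmatrix},
\qquad
B=\begin{pmatrix}*&*&0&1\\ *&1&1&0\\ 0&0&1&1\\ 1&0&0&0\end{pmatrix}.
\]
They first differ in row 1, in columns 3 and 4.
Balancing column 3 alone would lead to row 3, which completes no checkerboard in these columns.
Instead, subtract column 4 from column 3, obtaining $(1,0,0,-1)$ in $A$ and $(-1,1,0,0)$ in $B$.
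The first vector is larger in row 1, and compensates by being smaller in rows 2 and 4.
Row 2 completes a checkerboard in $B$, and row 4 completes one in $A$.
Either swap lowers the distance to $8$.

\section{Discussion}

Monotonicity enters the proof only once, to check that the chosen swap is permitted.
Omitting that check leaves a proof of Ryser's theorem, so the staircase case costs almost nothing beyond the classical one.

Appendix~\ref{app:chains} applies to any symmetric proposal that can make every permitted swap, so other samplers can be justified in the same way.
The bound in Theorem~\ref{thm:swap} is one less than that in~\cite{ffh}.
It is attained by the identity matrix and the matrix of an $n$-cycle, which differ in $2n$ cells and are $n-1$ transpositions apart.
Like the original theorems, our results give no bound on the mixing time.

\appendix

\section{Proof of Both Weighted Algorithms}\label{app:chains}

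For distinct $A,B\in\arcp$, let $q(A,B)$ be the probability of proposing $B$ from $A$.
The transition probability is then $p_{A\to B}=q(A,B)\,\alpha(A,B)$.

\medskip\noindent\textbf{Irreducibility.}
If $A,B\in\arcp$ differ by a swap, each of its four cells holds a 1 in one of them, and so has positive weight.
Either algorithm can therefore propose this swap, and $p_{A\to B}>0$.
Appendix~\ref{app:irred} shows that such swaps connect $\arcp$.

\medskip\noindent\textbf{Aperiodicity.}
Since $\P(A)>0$, we have $\alpha(A,B)<1$ for every proposal, so the chain can stay at $A$.

\medskip\noindent\textbf{Detailed Balance.}
We first check that $q(A,B)=q(B,A)$.
In Algorithm~\ref{alg:swap}, both sides equal $\binom{r_1+\dots+r_m}{2}^{-1}$ if $A$ and $B$ differ by a swap, and both are $0$ otherwise.
In Algorithm~\ref{alg:curve}, condition on the rows $i,i'$, whose distribution does not depend on the state.
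A trade changes neither $C$, nor $t$, nor any entry outside $\{i,i'\}\times C$.
So if one of $A,B$ can be proposed from the other, then each is proposed from the other with probability $\binom{|C|}{t}^{-1}$.
For both algorithms, \eqref{eq:accept} now gives
\[
\P(A)\,p_{A\to B}=q(A,B)\,\frac{\P(A)\,\P(B)}{\P(A)+\P(B)}=\P(B)\,p_{B\to A}.
\tag*{$\square$}
\]

\section{Irreducibility Under Monotonic Structural Zeros}\label{app:irred}

\begin{lemma}\label{lem}
Suppose \eqref{eq:mono} holds, and let $A,B\in\arcp$ be distinct.
Then some swap in one of the two matrices keeps it in $\arcp$ and lowers $d_H(A,B)$ by at least $2$.
\end{lemma}

\begin{proof}
Let $i$ be the first row in which $A$ and $B$ differ.
It has the same sum in both, so there are columns $j,j'$ with $(a_{ij},a_{ij'})=(1,0)$ and $(b_{ij},b_{ij'})=(0,1)$.
The column sums give
\[
\sum_{k}(a_{kj}-a_{kj'})=c_j-c_{j'}=\sum_{k}(b_{kj}-b_{kj'}).
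\]
Row $i$ contributes more on the left than on the right, so some other row $i'$ contributes less:
\begin{equation}\label{eq:less}
a_{i'j}-a_{i'j'}<b_{i'j}-b_{i'j'}.
\end{equation}
Hence the left side of \eqref{eq:less} is negative or the right side is positive.
That is, $(a_{i'j},a_{i'j'})=(0,1)$ or $(b_{i'j},b_{i'j'})=(1,0)$, so rows $i,i'$ and columns $j,j'$ form a checkerboard in $A$ or in $B$.
Swap it.

The matrices disagreed in at least three of these four cells: both in row $i$, and by \eqref{eq:less} at least one in row $i'$.
After the swap they disagree in at most one, so $d_H$ falls by at least $2$.

Finally, $w_{ij},w_{ij'}>0$, because $a_{ij}=b_{ij'}=1$ before the swap.
Row $i'$ contained a disagreement, so $i'>i$, and \eqref{eq:mono} gives $w_{i'j},w_{i'j'}>0$.
The new matrix is therefore in $\arcp$.
\end{proof}

\noindent\textbf{Joining Two Matrices.}
Order the rows so that \eqref{eq:mono} holds, and apply Lemma~\ref{lem} repeatedly until the two matrices coincide.
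The swaps made on $A$, followed by those made on $B$ in reverse order, lead from $A$ to $B$ within $\arcp$.
Each application lowers the distance by at least $2$, and the last lowers it from $4$ to $0$.
So at most $d_H(A,B)/2-1$ swaps are used, which completes the proofs of Theorems~\ref{thm:positive}--\ref{thm:curve}. \hfill$\square$

\end{document}
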